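\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm2e}

\def\LL{\mathcal{L}}
\def\KK{\mathcal{K}}
\def\OO{\mathcal{O}}
\def\nxt{\mathrm{next}}
\def\first{\mathrm{first}}

\begin{document}

\title{Meets and Joins of Arbitrary Finite Lattices in Nearly Square-Root Time and Nearly Optimal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Meets and Joins of Arbitrary Finite Lattices}
\institute{}
\maketitle

\begin{abstract}
Every lattice with $n$ elements can be stored in $\OO(n^{3/2}\log^2 n)$ words so that each meet and each join takes $\OO(\sqrt n\log n)$ time on a word RAM. The space is worst-case optimal up to logarithmic factors; the best established time in such space was about $n^{3/4}$. For lattices of width $w$, we obtain time $\sqrt w$ in space $n\min\{w,\sqrt n\}$, both up to powers of $\log n$.

\medskip\noindent{\bf Keywords:} Lattices, Hasse diagrams, data structures, random sampling
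\end{abstract}

\section{Introduction}

Finite lattices organize the concepts of a dataset, the types of a program and the values of a static analysis. In all these uses, the lattice is built once and then consulted many times, through comparisons, meets and joins. How to implement these operations is an old question (see e.g.~\cite{ABLN89}).

The question also lies underneath the study of algorithms on lattices. When Balc\'azar and T\^{\i}rn\u{a}uc\u{a} \cite{BT10} lift the Border and iPred algorithms from formal concept analysis to arbitrary lattices, they take the lattice to be an abstract data type offering these three operations, and they charge one step for each. They warn that this may be unrealistic, that a graph search may hide behind an operation, and that they have no finer analysis for a lattice about which nothing else is known. We ask what this data type costs for an arbitrary lattice with $n$ elements.

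Operation tables give constant time in quadratic space, which is far more space than the information requires. A Hasse diagram of a lattice has $\OO(n^{3/2})$ edges, and there are $2^{\Theta(n^{3/2})}$ lattices of size $n$ \cite{KW80,KL71}. Thus the right amount of space is about $n^{3/2}$, and the problem is to operate quickly within it.

Talamo and Vocca \cite{TV99} announced a structure of $\OO(n^{3/2})$ words, with comparisons in constant time and meets and joins in time $\OO(\sqrt n)$. Two decades later, Munro, Sandlund and Sinnamon \cite{MSS20} found an error in it, and gave evidence that it might be irreparable. Their own structure attains the same space and comparison time, but needs time $\OO(n^{3/4})$ for meets and joins. More generally, they obtain time $\OO(n^{1-c/2})$ in space $\OO(n^{1+c})$ for $1/2\le c\le 1$, which reaches $\sqrt n$ only when there is room for the full tables. A subsequent note \cite{Note20} amends the construction of \cite{TV99}, arriving at a theorem about space and constant-time comparisons. We know of no valid proof of an exponent below $3/4$ for meets and joins in space close to $n^{3/2}$.

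More is known for special lattices. Distributive ones admit logarithmic time in a linear number of words \cite{MS18}. If the Hasse diagram has maximum degree $\Delta$, time $\OO(\Delta\log n/\log\Delta)$ is possible in $\OO(n^{3/2})$ words \cite{MSS20}. If the width is $w$, the tables of a chain decomposition \cite{DKMRV11} give time $\OO(w)$ in $\OO(nw)$ words. Both $\Delta$ and $w$ can be linear in $n$.

Our main contribution, in Section~\ref{s:meet}, is that the bounds announced by Talamo and Vocca do hold for every finite lattice, up to logarithmic factors: $\OO(n^{3/2}\log^2 n)$ words suffice for meets and joins in worst-case time $\OO(\sqrt n\log n)$. The structure is built from the Hasse diagram in expected time $\OO(n^2\log^3 n)$; the queries are deterministic and always correct. From \cite{MSS20,TV99} we keep the idea of storing all meets with a few \emph{headers}, and we use the comparison structure of \cite{MSS20}, recalled in Section~\ref{s:prel}. The new ingredient is an exchange property. When the small table kept at a header $h$ has no entry for an element $x$, then $x$, were it made a header, would serve $h$ with no table at all. This limits how many elements a random set of headers can leave unattended.

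In Section~\ref{s:width} we bring in the width, the parameter that governs the running times in \cite{BT10}. Up to powers of $\log n$, we reduce the time to $\sqrt w$ and the space to $n\min\{w,\sqrt n\}$, with a construction in expected polynomial time. We do not prove that either query time is optimal; this and other open points are collected in Section~\ref{s:conc}.

\section{Preliminaries}\label{s:prel}

Throughout, $\LL$ is a lattice with $n\ge2$ elements, top $\top$ and bottom $\bot$. The meet of the empty set is $\top$. ``Above'' and ``below'' allow equality. The \emph{width} $w$ is the largest size of an antichain. A \emph{reverse topological sort} lists each element after all the strictly larger ones; in such a list, $x\land y$ is the first common lower bound of $x$ and $y$. We only discuss meets, since joins are the meets of the dual lattice.

We work on a word RAM with words of $\Theta(\log n)$ bits. Elements are named by the integers $1,\dots,n$, space is counted in words, and $\log$ has base 2. For a probability distribution $\mu$ on $\LL$, we call $\mu(A)$ the \emph{weight} of $A\subseteq\LL$.

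\begin{proposition}[\cite{KL71,MSS20}]\label{p:order}
The Hasse diagram of $\LL$ has $\OO(n^{3/2})$ edges. From it one can build, in time $\OO(n^2)$, a structure of $\OO(n^{3/2})$ words that tests $x\le y$ in constant time.
\end{proposition}

The \emph{row} of $r\in\LL$ is the array of the $n$ values $r\land y$, for $y\in\LL$.

\begin{lemma}\label{l:row}
A row can be computed from the Hasse diagram in time $\OO(n^{3/2})$.
\end{lemma}

\begin{proof}
Traverse a reverse topological sort backwards. If $y\le r$, then $r\land y=y$; one graph search marks all these $y$. Otherwise $r\land y$ is below some lower cover of $y$. It is therefore the greatest, and so the first in the sort, of the values $r\land y'$ already found for the lower covers $y'$ of $y$.\qed
\end{proof}

A set is \emph{irredundant} if removing any one of its elements changes its meet. The following bound is well known.

\begin{lemma}\label{l:breadth}
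An irredundant set $S\subseteq\LL$ has at most $\log n$ elements.
\end{lemma}

\begin{proof}
Suppose that $A,B\subseteq S$ have the same meet and $a\in A-B$. Then $\bigwedge(S-\{a\})\le\bigwedge B=\bigwedge A\le a$, so $a$ could be removed. Hence the $2^{|S|}$ subsets of $S$ have different meets.\qed
\end{proof}

\section{Computing Meets from Sampled Rows}\label{s:meet}

We solve a slightly more general problem, which will be needed in Section~\ref{s:width}. Fix a list $Z$ of $d$ different elements of $\LL$, in any order, that includes $\bot$. We call them \emph{targets}, and we write $\first(u)$ for the first target below $u$.

\begin{theorem}\label{th:core}
For every $\LL$ and $Z$ there is a structure of $\OO(n^{3/2}\log^2 n)$ words that, given $x,y\in\LL$, finds $\first(x\land y)$ in worst-case time $\OO(\sqrt d\log n)$. It can be built from $Z$ and the Hasse diagram in expected time $\OO(n^2\log^3 n)$.
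\end{theorem}

If $Z$ is a reverse topological sort of the whole lattice, then $\first(u)=u$. Applying the theorem to $\LL$ and to its dual, and adding Proposition~\ref{p:order}, we get our main result.

\begin{corollary}\label{c:main}
Every lattice with $n$ elements can be stored in $\OO(n^{3/2}\log^2 n)$ words so that comparisons take constant time, and meets and joins take worst-case time $\OO(\sqrt n\log n)$. The expected construction time, given the Hasse diagram, is $\OO(n^2\log^3 n)$.
\end{corollary}

The rest of this section proves Theorem~\ref{th:core}. We assume $n\ge16$, as smaller lattices can be tabulated, and we fix the parameters
\[
s=\bigl\lceil\sqrt{n\log n}\,\bigr\rceil,\qquad
\varepsilon=\frac{\log n}{\sqrt d},\qquad
b=\lceil 32\ln n\rceil,\qquad
\ell=\Bigl\lceil\frac{12b}{\varepsilon}\Bigr\rceil=\OO(\sqrt d).
\]

\subsection{Rounding and Exceptions}\label{ss:round}

Suppose that we have the row of some $h\ge x\land y$. Then $x\land y$ is the meet of $x\land h$ and $y\land h$, and we would like to look it up in a table kept at $h$. A table for all the elements below $h$ may be of quadratic size. We will keep one only for those that are badly approximated by a second set $R$ of elements with stored rows.

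\begin{definition}\label{d:round}
Given $R\subseteq\LL$, the \emph{rounding} of $u\in\LL$ is
$\overline u=\bigwedge\{r\in R\mid u\le r\}$.
The set of \emph{exceptions} of $x\in\LL$ is
\[
E(x)=\{u\mid u\le x,\ \overline u\not\le x\}.
\]
We say that $x$ \emph{yields} to $y$, and write $x\to y$, if $\overline{x\land y}\le x$.
\end{definition}

Clearly $u\le\overline u$. By Lemma~\ref{l:breadth}, $\overline u$ is the meet of a set $S(u)\subseteq R$ of at most $\log n$ elements. Given $S(u)$ and the rows of $R$, we can thus find $\overline u\land y$, for any $y$, with at most $\log n$ lookups.

The exchange property is that the same relation governs both ways of using a header.

\begin{lemma}\label{l:exchange}
Let $z$ be a common lower bound of $x$, $y$ and $h$.
\begin{enumerate}
\item If $x\to h$, then $z\le\overline{x\land h}\land y\le x\land y$.
\item If $h\not\to x$, then $z\le x\land h$ and $x\land h\in E(h)$.
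\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, $z\le x\land h\le\overline{x\land h}\le x$; take meets with $y$. In the second, $x\land h\le h$ and $\overline{x\land h}\not\le h$.\qed
\end{proof}

So, a header is useful for the pair $x,y$ if one of the two yields to it, and also if it yields to neither. It can only fail by yielding to one of them, say $x$. But then $x$ would be a useful header for $h$, whatever the other argument above $z$. The Appendix shows these situations on a small lattice.

Next we make the sets of exceptions small. The proof is an instance of Clarkson's sampling argument \cite{Cla95}, in the form given in \cite{GW01}.

\begin{lemma}\label{l:sample}
Let $\mu$ be any distribution on $\LL$, let $R$ consist of $64s$ independent draws from $\mu$, and let $V=\{x\mid |E(x)|\le s\}$. With probability at least $3/4$, we have $\mu(V)\ge15/16$.
\end{lemma}

\begin{proof}
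Let $k=64s$, let $r_1,\dots,r_k$ be the draws, and make one more draw $r_0$. Fix $u\in\LL$ and let $I=\{i\mid 0\le i\le k,\ u\le r_i\}$. Call $i$ \emph{indispensable} if $i\in I$ and $\bigwedge_{j\in I-\{i\}}r_j\not\le r_i$. Take a minimal subset of $I$ whose terms have the same meet as those of $I$. It contains every indispensable index, and its terms are different and form an irredundant set. Hence at most $\log n$ indices are indispensable.

Now $u\in E(r_0)$ exactly when the index $0$ is indispensable. By symmetry, this has probability at most $(\log n)/(k+1)$. Summing over $u$, the expected size of $E(r_0)$ is at most $(n\log n)/(64s)\le s/64$. By Markov's inequality, $r_0\notin V$ with probability at most $1/64$. This probability is the expectation of $\mu(\LL-V)$ over the choice of $R$, and a second use of Markov's inequality gives the claim.\qed
\end{proof}

\subsection{Sieving}\label{ss:sieve}

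Fix $\mu$, $R$ and $V$. Draw a new sequence of $\ell$ independent elements from $\mu$, and let the set $H$ of \emph{headers} consist of its terms that lie in $V$. We will show that, for each target $z$, these headers take care of all the elements of $V$ above $z$, except for a set $C_z$ of weight at most $\varepsilon$.

Algorithm~\ref{a:sieve} finds this set. It samples a few \emph{pivots} among the elements still under consideration. If there are few elements to which at least half of the pivots yield, it stops. Otherwise one of those elements is likely to be a header, and the many elements that yield to this header can be set aside. The process is reminiscent of the classical greedy construction of a small dominating set in a tournament.

For each target, the same sequence is read from its beginning. The call $\nxt(A)$ advances to the next unread term that lies in $A$ and returns it; the algorithm fails if the sequence is exhausted.

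\medskip
\begin{algorithm}[H]
$U=\{x\in V\mid z\le x\}$\;
\While{$\mu(U)>\varepsilon$}{
  obtain $g_1,\dots,g_b$ by $b$ calls to $\nxt(U)$\;
  $C=\{x\in U\mid g_i\to x$ for at least $b/2$ indices $i\}$\;
  \If{$\mu(C)\le\varepsilon$}{return $C_z=C$ and $G_z=\{g_1,\dots,g_b\}$\;}
  $h=\nxt(C)$\;
  $Y=\{x\in U\mid x\to h\}$\;
  \If{$\mu(Y)<\mu(U)/4$}{fail\;}
  $U=U-Y$\;
}
return $C_z=U$ and $G_z=\emptyset$\;
\medskip
\caption{The Sieve for a target $z$}\label{a:sieve}
\end{algorithm}
\medskip

\begin{lemma}\label{l:sieve}
If the Sieve does not fail, then $\mu(C_z)\le\varepsilon$, $G_z\subseteq H$, and all the elements of $C_z\cup G_z$ are above $z$. Moreover, for all $x,y\in V-C_z$ above $z$, at least one of the following holds:
\begin{enumerate}
\item one of $x$, $y$ yields to some $h\in H$ with $z\le h$;
\item some $g\in G_z$ yields neither to $x$ nor to $y$.
\end{enumerate}
\end{lemma}

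\begin{proof}
The first assertions follow from the stopping conditions and the fact that $U$ only contains elements of $V$ above $z$. An element leaves $U$ only by yielding to a header above $z$. Hence, if the first alternative is false, both $x$ and $y$ belong to the final $U$. As they are not in $C_z$, the algorithm returned from inside the loop. Then $g_i\to x$ holds for fewer than $b/2$ indices, and so does $g_i\to y$. Some index satisfies neither.\qed
\end{proof}

\begin{lemma}\label{l:success}
With probability at least $3/4$, the Sieve fails for no target.
\end{lemma}

\begin{proof}
If $\varepsilon\ge1$, the loop is never entered. Assume then that $\varepsilon<1$, and note that $\varepsilon\ge n^{-1/2}$. Fix $z$, and prolong the sequence with infinitely many independent draws. We bound separately the probability of the explicit failure and that of reading more than $\ell$ terms.

The $j$-th pass of the loop starts with $\varepsilon<\mu(U)\le(3/4)^{j-1}$. There are thus at most $J=1+2\ln n\le b$ passes. Given the past, the pivots of a pass are independent draws from $\mu$ conditioned on $U$. Suppose that the elements of $U$ that yield to a given $x$ weigh less than $\mu(U)/4$. By Hoeffding's inequality \cite{Hoe63}, $x$ enters $C$ with probability at most $e^{-2b(1/4)^2}\le n^{-4}$. If no such $x$ enters $C$, the pass cannot fail. So the explicit failure has probability at most $Jn^{-3}$.

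Now let the $i$-th call to $\nxt$ read $T_i$ terms, and let its argument have weight $p_i$. This weight is determined by the past and exceeds $\varepsilon$. Given the past, $T_i$ is geometric with parameter $p_i$, and the conditional expectation of $e^{\varepsilon T_i/2}$ is
\[
\frac{p_i}{e^{-\varepsilon/2}-1+p_i}\le\frac{1}{1-\varepsilon/(2p_i)}\le e^{\varepsilon/p_i}.
\]
The number of calls is bounded, so by successive conditioning the expectation of $\prod_i e^{\varepsilon T_i/2-\varepsilon/p_i}$ is at most 1.

Counting the passes backwards from the last one, the values of $\varepsilon/\mu(U)$ are at most $1,3/4,(3/4)^2,\dots$ Therefore the calls $\nxt(U)$ contribute at most $4b$ to $\sum_i\varepsilon/p_i$. The calls $\nxt(C)$ contribute at most $J\le b$. Writing $T=\sum_iT_i$, we conclude that $e^{\varepsilon T/2}$ has expectation at most $e^{5b}$, whence
\[
\Pr[T>\ell]\le e^{5b-\varepsilon\ell/2}\le e^{-b}.
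\]
Summing over all targets, the probability of a failure is at most $n(Jn^{-3}+e^{-b})$, which is less than $1/4$ for $n\ge16$.\qed
\end{proof}

The elements of $C_z$ will simply remember $z$. For $x\in V$, let
\[
F(x)=\{z\in Z\mid x\in C_z\}.
\]

\begin{definition}
A \emph{layer} consists of $R$, $V$, $H$ and the results of successful runs of the Sieve for all the targets. It \emph{serves} $x$ if $x\in V$ and $|F(x)|\le16\varepsilon d$.
\end{definition}

\begin{proposition}\label{p:layer}
For every distribution $\mu$, with probability at least $1/2$ the construction gives a layer whose served elements weigh at least $7/8$.
\end{proposition}

\begin{proof}
With probability at least $1/2$, the conclusions of Lemmas~\ref{l:sample} and~\ref{l:success} both hold. Then $\mu(\LL-V)\le1/16$, and
\[
\sum_{x\in V}\mu(x)|F(x)|=\sum_{z\in Z}\mu(C_z)\le\varepsilon d.
\]
Hence the elements with $|F(x)|>16\varepsilon d$ weigh at most $1/16$.\qed
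\end{proof}

Since $\mu$ is arbitrary, we can pass from most queries to all of them.

\begin{proposition}\label{p:layers}
There is a family of at most $1+\log n$ layers such that, for all $x,y\in\LL$, some layer serves both $x$ and $y$.
\end{proposition}

\begin{proof}
Let $Q$ be the set of ordered pairs that no layer serves yet. While $Q$ is nonempty, let $\mu$ be the distribution of a random component of a uniformly random pair from $Q$, and add a layer as in Proposition~\ref{p:layer}. At most $2|Q|/8$ pairs of $Q$ have a component that this layer does not serve. After $j$ layers, $|Q|\le n^2/4^j$.\qed
\end{proof}

\subsection{The Meet Algorithm}\label{ss:alg}

Our structure contains the comparison structure of Proposition~\ref{p:order}, the position of each target in $Z$, and the values $\first(u)$. For each layer of Proposition~\ref{p:layers}, it also contains:
\begin{itemize}
\item the rows of the elements of $R\cup H$;
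\item for each $u\in\LL$, the rounding $\overline u$ and the set $S(u)$;
\item a mark on each served element $x$, together with the list $F(x)$;
\item for each $h\in H$, an array indexed by $\LL$ that marks and numbers the elements of $E(h)$, and a table $M_h$ indexed by $E(h)\times E(h)$.
\end{itemize}
The entry $M_h[u,v]$ is the first target $z$ such that $h\in G_z$, $z\le u$ and $z\le v$. It is $\bot$ if there is no such target. Algorithm~\ref{a:meet} answers the queries.

\medskip
\begin{algorithm}[H]
choose a layer that serves both $x$ and $y$\;
candidates $=\{z\in F(x)\mid z\le y\}\cup\{z\in F(y)\mid z\le x\}$\;
\For{$h$ \emph{in} $H$}{
  $u=x\land h$, \ $v=y\land h$\;
  \If{$\overline u\le x$}{add $\first(\overline u\land y)$ to candidates\;}
  \If{$\overline v\le y$}{add $\first(\overline v\land x)$ to candidates\;}
  \If{$u,v\in E(h)$}{add $M_h[u,v]$ to candidates\;}
}
return the candidate that comes first in $Z$\;
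\medskip
\caption{The Meet Algorithm}\label{a:meet}
\end{algorithm}
\medskip

\begin{proof}[of Theorem~\ref{th:core}]
\emph{Correctness.} Every candidate is a target below both $x$ and $y$, so none precedes $z=\first(x\land y)$. It suffices to find a candidate that comes no later than $z$. If $x$ or $y$ is in $C_z$, then $z$ is in $F(x)$ or in $F(y)$, and it is a candidate. Otherwise Lemma~\ref{l:sieve} applies.

In its first alternative, say $x\to h$ with $z\le h$. Then the test $\overline u\le x$ succeeds for this header, and $z\le\overline u\land y$ by the first part of Lemma~\ref{l:exchange}. So $\first(\overline u\land y)$ comes no later than $z$. In the second alternative, some $h\in G_z$ yields neither to $x$ nor to $y$. By the second part of Lemma~\ref{l:exchange}, both $u$ and $v$ are in $E(h)$ and above $z$. So $M_h[u,v]$ comes no later than $z$.

\emph{Query time.} Finding the layer takes time $\OO(\log n)$. Each of the two lists has length at most $16\varepsilon d=16\sqrt d\log n$, and each entry costs one comparison. There are $\OO(\sqrt d)$ headers. For each of them, $u$ and $v$ are read from its row, and the meets with $\overline u$ and $\overline v$ take time $\OO(\log n)$.

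\emph{Space.} In one layer, the rows and arrays take $\OO(n(s+\ell))$ words, the sets $S(u)$ take $\OO(n\log n)$, and the lists take $\OO(n\sqrt d\log n)$. Since $H\subseteq V$, the tables take at most $\ell s^2=\OO(n\sqrt d\log n)$ words. All this is $\OO(n^{3/2}\log n)$, and there are $\OO(\log n)$ layers.

\emph{Construction time.} The values $\first(u)$ take time $\OO(nd)$. Consider one attempt at a layer. Keeping $Q$ as a matrix, we find $\mu$, make the draws and later update $Q$ in expected time $\OO(n^2)$; all weights are integer multiples of $1/(2|Q|)$. By Lemma~\ref{l:row}, the rows take time $\OO((s+\ell)n^{3/2})$.

To obtain $S(u)$ and $\overline u$, start with the elements of $R$ above $u$ and try to delete each in turn without changing the meet. Through the rows, this costs $\OO(s^2)$ for each $u$. All the sets $E(x)$ are then found in time $\OO(n^2)$.

The Sieve only tests the relation $\to$ when one of the two elements is a header, so each test takes constant time. It makes $\OO(\log n)$ passes of cost $\OO(nb)$, and reads the sequence at most once. To fill the tables, initialize them with $\bot$ and visit the targets $z$ from last to first. For each $h\in G_z$, write $z$ in all the entries of $M_h$ whose two indices are above $z$; this costs $\OO(bs^2)$ per target. Thus each target costs $\OO(n\log^2 n)$ in all, and an attempt costs $\OO(n^2\log^2n)$.

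We can check whether an attempt has served weight at least $7/8$, and repeat it otherwise. By Proposition~\ref{p:layer}, each of the $\OO(\log n)$ layers needs at most two attempts in expectation.\qed
\end{proof}

\section{Width and the Meet Algorithm}\label{s:width}

The query time in Theorem~\ref{th:core} depends on the number of targets. As with the borders of \cite{BT10}, a set of size close to the width is enough to tell where the answer lies, and this leads to the following refinement.

\begin{theorem}\label{th:width}
Every lattice with $n$ elements and width $w$ can be stored in
$\OO(n\min\{w,\sqrt n\}\log^{7/2}n)$
words so that comparisons take constant time, and meets and joins take worst-case time $\OO(\sqrt w\log^{5/2}n)$. The structure can be built from the Hasse diagram in expected polynomial time.
\end{theorem}

By Dilworth's theorem \cite{Dil50}, $\LL$ has a partition into $w$ chains, and bipartite matching finds one in polynomial time. We fix it, and from now on ``chain'' means one of these. Let $D=w(3+2\ln n)$.

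If $w\le\sqrt n$, we store for each element and each chain the position of the highest member of the chain below that element, if any. This gives constant-time comparisons in $\OO(nw)$ words, as in \cite{DKMRV11}. If $w>\sqrt n$, we use Proposition~\ref{p:order}.

A set $P\subseteq\LL$ is \emph{convex} if it contains every element lying between two of its members. We split such sets into blocks that cut the chains into few pieces. The count of records in the next proof is the one used for least-element lists in \cite{Coh97}.

\begin{lemma}\label{l:blocks}
Every convex set $P$ with $|P|\ge2$ has a partition into nonempty convex blocks $B_1,\dots,B_t$, each of size at most $\lceil|P|/2\rceil$, such that:
\begin{enumerate}
\item if $u\in B_i$, $v\in B_j$ and $u\le v$, then $i\le j$;
\item each $B_i$ with $i<t$ has a greatest element $h_i$;
\item there are at most $D$ nonempty intersections of a block with a chain.
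\end{enumerate}
The partition can be found in expected polynomial time.
\end{lemma}

\begin{proof}
The last block consists of the first $\lfloor|P|/2\rfloor$ elements of $P$ in a reverse topological sort. Let $I$ be the rest of $P$, and take a uniformly random permutation of $I$. The \emph{owner} of $u\in I$ is the earliest element of the permutation that is above $u$. The other blocks are the classes of elements with the same owner, numbered in the order of their owners.

If $u\le v$ in $I$, the owner of $v$ is above $u$, so the owner of $u$ comes no later. No element of the last block is below an element of $I$. This proves the first property, which in turn implies that the blocks are convex. If $h$ owns $u$, then the owner of $h$ comes no earlier than $h$, because $u\le h$, and no later, because $h\le h$. So $h$ is the greatest element of its class.

Now fix a chain. As $u$ runs through its elements in $I$, the sets $\{h\in I\mid u\le h\}$ are nested. Enumerate $I$, independently of the permutation, so that all of them are initial segments. The owner of such a $u$ precedes, in the permutation, all the elements enumerated before it. The $j$-th element enumerated has this property with probability $1/j$. Hence the chain meets at most $1+\ln n$ blocks of $I$ in expectation.

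With probability at least $1/2$, then, the blocks of $I$ give at most $2w(1+\ln n)$ nonempty intersections, and we repeat the choice until they do. The last block adds at most $w$.\qed
\end{proof}

Let $Z_P$ be the list of the least elements of these intersections, by nonincreasing block number. Its length is at most $\min\{D,|P|\}$.

\begin{lemma}\label{l:locate}
There is a structure of $\OO(|P|\min\{w,\sqrt n\}\log^{5/2}n)$ words that, given $x,y\in P$ with $x\land y\in P$, finds the block of $x\land y$ in time $\OO(\sqrt D\log n)$. It can be built in expected polynomial time.
\end{lemma}

\begin{proof}
Let $x\land y\in B_i$. The least element of $B_i$ on the chain of $x\land y$ belongs to $Z_P$ and is below $x\land y$. By the first property of the partition, no element of a later block is below $x\land y$. So the first member of $Z_P$ below both $x$ and $y$ lies in $B_i$, and it is enough to find that member.

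For $u\in P$, let $\tau(u)=\{z\in Z_P\mid z\le u\}$. Let $\KK$ consist of these sets together with $\emptyset$ and $Z_P$. If $\tau(u)\cap\tau(v)$ is nonempty, then $u\land v\in P$ by convexity, and the intersection equals $\tau(u\land v)$. Hence $\KK$ is a lattice under inclusion, with intersection as its meet. Along a chain the sets $\tau(u)$ are nested, so that
\[
|\KK|\le\min\{|P|,wD\}+2.
\]

For $z\in Z_P$ and $u\in P$, we have $z\le u$ if and only if $\tau(z)\subseteq\tau(u)$; in particular, $\tau$ is injective on $Z_P$. Apply Theorem~\ref{th:core} to $\KK$, taking as targets the sets $\tau(z)$ in the order of $Z_P$, followed by $\emptyset$. Store also the name of $\tau(u)$ for each $u\in P$, and the block of each target. The query for $\tau(x)$ and $\tau(y)$ identifies the desired member of $Z_P$ in time $\OO(\sqrt D\log n)$.

The space is $\OO(|P|+|\KK|^{3/2}\log^2n)$. This is within the stated bound, since $|\KK|=\OO(|P|)$ and $|\KK|^{1/2}=\OO(\min\{\sqrt n,w\sqrt{\log n}\})$.\qed
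\end{proof}

\begin{proof}[of Theorem~\ref{th:width}]
Starting with $P=\LL$, apply Lemmas~\ref{l:blocks} and~\ref{l:locate}. Call a block \emph{wide} if it meets more than $\sqrt D$ chains, and \emph{narrow} otherwise. The number of wide blocks is at most $|Z_P|/\sqrt D\le\min\{\sqrt D,\sqrt n\}$. For each wide $B_i$ with $i<t$, store $u\land h_i$ for all $u\in P$. For each narrow block, store its nonempty intersections with the chains as sorted arrays. Treat each wide block recursively; it has at least two elements.

A query maintains $x,y\in P$ such that $x\land y$ lies in $P$ and is the required answer. It first finds the block $B_i$ of $x\land y$, and then distinguishes three cases.
\begin{itemize}
\item If $B_i$ is narrow, a binary search in each of its at most $\sqrt D$ arrays finds the highest common lower bound of $x$ and $y$ there, if any. The greatest of these is $x\land y$.
\item If $B_i$ is wide and $i=t$, then $x,y\in B_t$ by the first property of the partition. We continue in $B_t$.
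\item If $B_i$ is wide and $i<t$, we replace $x$ and $y$ by $x\land h_i$ and $y\land h_i$. Both lie between $x\land y$ and $h_i$, hence in $B_i$, and their meet is still $x\land y$. We continue in $B_i$.
\end{itemize}
There are $\OO(\log n)$ levels of recursion, and each takes time $\OO(\sqrt D\log n)$. The sets $P$ of one level are disjoint, and everything stored for a set $P$ fits in the bound of Lemma~\ref{l:locate}. Summing over the levels gives the stated space, and each step of the construction takes expected polynomial time. Joins are handled in the dual lattice, which has the same width.\qed
\end{proof}

\section{Conclusions and Future Work}\label{s:conc}

The lattice operations that \cite{BT10} takes as primitive can be supported, for every finite lattice, in time about $\sqrt n$ and in about the space that the Hasse diagram needs in the worst case. No distributivity, degree bound or set representation is required. The Sieve does not even use the lattice laws, as its analysis holds for any binary relation $\to$. These laws enter through the two uses of a header in Lemma~\ref{l:exchange} and the short expressions of Lemma~\ref{l:breadth}.

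Three questions remain open. The first is whether the logarithmic factors can be removed, which would give exactly the bounds announced in \cite{TV99}. The second is whether time well below $\sqrt n$ is possible in space close to $n^{3/2}$; we have no lower bound that excludes it. The third concerns the space in Theorem~\ref{th:width}. Stacking about $n/w$ lattices of size $w$ shows that lattices of width at most $w$ need $\Omega(n\sqrt w)$ bits. Our bound matches this, up to logarithmic factors, when $w$ is very small or close to $n$, but not in between. It would be interesting to reach space about $n\sqrt w$ and time about $\sqrt w$ simultaneously for all widths.

\section{Appendix}

We illustrate Definition~\ref{d:round} on the lattice formed by the sets
\[
\emptyset,\quad a,\quad ab,\quad ac,\quad abc,\quad abd,\quad ace,\quad abcde
\]
under inclusion. Take the header $h=abc$ and the query $x=abd$, $y=ace$, whose answer is $a$. The row of $h$ gives $x\land h=ab$ and $y\land h=ac$. What happens next depends on $R$.

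If $R=\emptyset$, everything rounds to $\top$, so $h$ yields to no element. Both $ab$ and $ac$ are exceptions of $h$, and the table of $h$ has an entry for this pair.

If $R=\{ab\}$, then $ab$ is its own rounding. It is no longer an exception of $h$, but now $x\to h$, and the row of $ab$ gives $ab\land y=a$.

If $R=\{abc\}$, both $ab$ and $ac$ round to $h$. Neither $x$ nor $y$ yields to $h$, and $E(h)$ is empty, so this header is of no help. In exchange, $h\to x$. Making $x$ a header settles every query that involves $h$ and has answer $a$, and the Sieve for the target $a$ can set $h$ aside.

\end{document}
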